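\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Centers of Mass and a Short Convergence Proof for an Inexact Proximal Point Method in Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Batista, Bento and Ferreira that their inexact proximal point method for variational inequalities in Hadamard manifolds is well defined and converges to a solution. The main tool is the center of mass. Combined with the separation of two convex sets, it solves the proximal subproblem without any fixed point theorem, and one more proximal step shows that accumulation points are solutions. The application to constrained optimization is recovered as well.
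\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The proximal point method \cite{Rockafellar1976} has been carried over from linear spaces to Hadamard manifolds, first for convex functions \cite{FO2002} and later for monotone vector fields \cite{LLM2009}. Its distance estimates survive this passage almost unchanged. The existence of the iterates, which in Hilbert spaces is Minty's theorem \cite{Minty1962}, is more delicate, because the function $q\mapsto\langle u,\exp_p^{-1}q\rangle$ is no longer affine and may even fail to be quasiconvex; see the discussion in \cite{LWLY2018}.

We are concerned with variational inequalities, whose study on manifolds goes back to N\'emeth \cite{Nemeth2003} and, in the multivalued case, to Li and Yao \cite{LiYao2012}. Batista, Bento and Ferreira \cite{BBF2015} proposed an inexact proximal point method for them, based on the enlargements of \cite{BIS1997}. Their main result, \cite[Theorem~3.1]{BBF2015}, says that the method is well defined and converges to a solution. They obtain the iterates from a sum theorem for maximal monotone fields and from \cite[Corollary~3.14]{LiYao2012}, which rests on an existence theory for upper semicontinuous fields on general Riemannian manifolds. They identify the limit through calculus rules for enlargements and a second sum theorem, for the normal cone. The later analysis in \cite{BFP2021} identifies the limit through the boundedness of enlargements instead, and relies on the same result of Li and Yao. More recently, Chaipunya \cite[Theorem~4.10]{Chaipunya2026} derived Minty's theorem from a KKM lemma in a class of CAT(0) spaces. That proof assumes that half-spaces are convex, which is not available in a general Hadamard manifold.

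Our purpose is to prove \cite[Theorem~3.1]{BBF2015} in full without any of these results. The proof turns on one statement, Lemma~\ref{le:exist}, which solves the exact proximal subproblem. By separation, some probability measure solves the subproblem on average. Testing this measure at its own center of mass shows that it is carried by a single tangent space, so its mean is a true solution. The same lemma identifies the limit of the method, and the enlargement enters only through its definition.

Several of the ideas have linear precedents. Linear duality was applied to monotone maps by Minty \cite{Minty1970}, and it replaces a fixed point theorem in Hart and Schmeidler's construction of correlated equilibria \cite{HS1989}. Solutions on average are studied in $\mathbb{R}^n$ under the name of expected variational inequalities \cite{Zhang2025}, and Ui \cite{Ui2008} showed that strict monotonicity forces a correlated equilibrium to be a point mass. An elementary existence proof for monotone variational inequalities in $\mathbb{R}^n$ is given in \cite{Crouzeix2016}. The quasi-Fej\'er estimate below is the one in \cite{BBF2015}. What we believe to be new is the use of two centers of mass, which makes the duality argument work in every Hadamard manifold.

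Section~\ref{sec:aux} fixes the notation and proves two classical facts. Section~\ref{sec:mon} recalls monotone vector fields and their enlargement. The main theorem is proved in Section~\ref{sec:vip} and applied to optimization in Section~\ref{sec:opt}. Section~\ref{sec:fr} contains closing comments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation and Terminology}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $M$ is a finite dimensional Hadamard manifold with distance $d$. Elements of $TM$ are written $(p,u)$, with $u\in T_pM$. A subset of $M$ is {\it convex} when it contains the geodesic segment between any two of its points. We use the following textbook facts; see \cite{Sakai1996}. The closed balls $B[p,r]$ are compact and convex. The map $(p,q)\mapsto\exp_p^{-1}q$ is smooth, $\|\exp_p^{-1}q\|=d(p,q)$, and the gradient of $d^2(\cdot,q)$ at $p$ is $-2\exp_p^{-1}q$. Finally,
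\begin{equation}\label{eq:cos}
d^2(p,z)+d^2(p,q)-d^2(q,z)\leq 2\langle\exp_p^{-1}z,\exp_p^{-1}q\rangle,\qquad p,q,z\in M.
\end{equation}
Exchanging $p$ and $q$ and adding the two inequalities gives
\begin{equation}\label{eq:cos2}
d^2(p,q)\leq\langle\exp_p^{-1}z,\exp_p^{-1}q\rangle+\langle\exp_q^{-1}z,\exp_q^{-1}p\rangle,\qquad p,q,z\in M.
\end{equation}
The {\it normal cone} of a convex set $\Omega$ is empty at points outside $\Omega$, and otherwise it is
\begin{equation}\label{eq:nc}
N_\Omega(p):=\{n\in T_pM~:~\langle n,\exp_p^{-1}q\rangle\leq0\ \text{ for all } q\in\Omega\}.
\end{equation}

The first classical fact is the existence of Cartan's {\it center of mass}; see \cite{Karcher1977}.

\begin{proposition}\label{pr:center}
If $\nu$ is a Borel probability measure on a compact convex set $K\subset M$, then there is $b\in K$ such that $\int\exp_b^{-1}q\,d\nu(q)=0$.
\end{proposition}
\begin{proof}
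Let $b$ minimize $\int d^2(\cdot,q)\,d\nu(q)$ over $K$. The gradient of this function at $b$ is $-2\xi$, where $\xi:=\int\exp_b^{-1}q\,d\nu(q)$. As $K$ is convex, minimality gives $\langle\xi,\exp_b^{-1}q\rangle\leq0$ for all $q\in K$. Integrating in $q$, we get $\|\xi\|^2\leq0$.
\end{proof}

The second is a form of the separation theorem. We write $C(G)$ for the space of continuous real functions on a nonempty compact metric space $G$, with the maximum norm.

\begin{proposition}\label{pr:sep}
If every member of a nonempty convex set $H\subset C(G)$ has a zero, then there is a Borel probability measure $\mu$ on $G$ such that $\int h\,d\mu\geq0$ for all $h\in H$.
\end{proposition}
\begin{proof}
The strictly negative functions form an open convex set $U$ disjoint from $H$. By the Hahn--Banach theorem \cite[Theorem~3.4]{RudinFA}, some continuous linear functional $L$ satisfies $L(g)<L(h)$ for all $g\in U$ and $h\in H$. Replacing $g$ by $tg$ and letting $t\to\infty$ and $t\downarrow0$, we obtain $L(g)\leq0\leq L(h)$. Thus $L$ is positive and nonzero, and by the Riesz theorem \cite[Theorem~2.14]{RudinRCA} it is a positive multiple of integration against a probability measure.
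\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Monotone Vector Fields and Their Enlargement}\label{sec:mon}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $X:M\rightrightarrows TM$ be a multivalued vector field with $\operatorname{dom}X=M$, that is, $\varnothing\neq X(p)\subset T_pM$ for every $p\in M$.

\begin{definition}\label{def:enl}
For $\epsilon\geq0$, the enlargement $X^\epsilon(p)$ is the set of all $u\in T_pM$ such that
\begin{equation}\label{eq:enl}
\langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\leq\epsilon,\qquad q\in M,\quad v\in X(q).
\end{equation}
The field $X$ is monotone if $X(p)\subset X^0(p)$ for all $p$, and maximal monotone if $X(p)=X^0(p)$ for all $p$.
\end{definition}

These are the definitions of \cite{BBF2015}. Indeed, the parallel transport $P_{qp}$ from $q$ to $p$ is an isometry taking $\exp_q^{-1}p$ to $-\exp_p^{-1}q$, so the left side of \eqref{eq:enl} equals $-\langle P_{qp}^{-1}u-v,\exp_q^{-1}p\rangle$.

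We need one well-known property of these fields (compare \cite[Lemma~3.6]{LLM2009}), which follows by the usual Euclidean argument.

\begin{proposition}\label{pr:graph}
Let $X$ be maximal monotone with $\operatorname{dom}X=M$. Then each $X(p)$ is convex, and $\{(p,u):p\in K,\ u\in X(p)\}$ is compact for every compact set $K\subset M$.
\end{proposition}
\begin{proof}
The left side of \eqref{eq:enl} is affine in $u$ and continuous in $(p,u)$. Hence $X=X^0$ has convex values and a closed graph, and only boundedness remains. Suppose that $p_j\in K$, $u_j\in X(p_j)$ and $\|u_j\|\to\infty$. Along a subsequence, $(p_j,u_j/\|u_j\|)\to(p,e)$ with $\|e\|=1$. Take $q:=\exp_pe$ and $v\in X(q)$. Dividing $\langle u_j,\exp_{p_j}^{-1}q\rangle+\langle v,\exp_q^{-1}p_j\rangle\leq0$ by $\|u_j\|$ and passing to the limit gives $\langle e,e\rangle\leq0$, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
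\section{The Inexact Proximal Point Method for Variational Inequalities}\label{sec:vip}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\Omega\subset M$ be nonempty. A point $p\in\Omega$ solves the {\it variational inequality} for $X$ on $\Omega$ if some $u\in X(p)$ satisfies
\[
\langle u,\exp_p^{-1}q\rangle\geq0,\qquad q\in\Omega.
\]
We denote the set of solutions by $S(X,\Omega)$. The assumptions are those of \cite{BBF2015}:
\begin{itemize}
\item[{\bf A1.}] $\operatorname{dom}X=M$, and $\Omega$ is closed and convex;
\item[{\bf A2.}] the field $X$ is maximal monotone;
\item[{\bf A3.}] the set $S(X,\Omega)$ is nonempty.
\end{itemize}
Fix parameters $0<\hat\lambda\leq\lambda_k\leq\tilde\lambda$ and tolerances $\epsilon_k\geq0$ with $\sum_k\epsilon_k<\infty$. Starting from $p^0\in\Omega$, the {\it inexact proximal point method} chooses any $p^{k+1}$ with
\begin{equation}\label{eq:method}
2\lambda_k\exp_{p^{k+1}}^{-1}p^k\in X^{\epsilon_k}(p^{k+1})+N_\Omega(p^{k+1}),\qquad k=0,1,\ldots.
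\end{equation}
We first solve the exact subproblem.

\begin{lemma}\label{le:exist}
Assume {\bf A1} and {\bf A2}. For each $z\in M$ and $\lambda>0$ there are $b\in\Omega$ and $v\in X(b)$ such that
\begin{equation}\label{eq:sub}
\langle v-2\lambda\exp_b^{-1}z,\ \exp_b^{-1}q\rangle\geq0,\qquad q\in\Omega.
\end{equation}
\end{lemma}
\begin{proof}
Put $Z(p):=X(p)-2\lambda\exp_p^{-1}z$. By the monotonicity of $X$ and \eqref{eq:cos2},
\begin{equation}\label{eq:strong}
\langle w,\exp_p^{-1}q\rangle\leq-\langle w',\exp_q^{-1}p\rangle-2\lambda d^2(p,q),\qquad w\in Z(p),\quad w'\in Z(q).
\end{equation}
Fix $o\in\Omega$, $w_o\in Z(o)$ and $r>\|w_o\|/(2\lambda)$, and set
\[
K:=\Omega\cap B[o,r],\qquad G:=\{(p,w)~:~p\in K,\ w\in Z(p)\}.
\]
The set $K$ is compact and convex, and $G$ is compact by Proposition~\ref{pr:graph}.

\smallskip
{\it Step 1: a solution on average.} Let $H\subset C(G)$ be the convex hull of the functions $(p,w)\mapsto\langle w,\exp_p^{-1}q\rangle$, $q\in K$. Each member $\langle w,\sum_it_i\exp_p^{-1}q_i\rangle$ of $H$ has a zero in $G$: take for $p$ the center of mass of the points $q_i$ with weights $t_i$, given by Proposition~\ref{pr:center}, and any $w\in Z(p)$. Hence Proposition~\ref{pr:sep} provides a probability measure $\mu$ on $G$ with
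\begin{equation}\label{eq:avg}
\int\langle w,\exp_p^{-1}q\rangle\,d\mu(p,w)\geq0,\qquad q\in K.
\end{equation}

{\it Step 2: the measure lies over one point.} Proposition~\ref{pr:center}, applied to the image of $\mu$ under $(p,w)\mapsto p$, gives $b\in K$ with $\int\exp_b^{-1}p\,d\mu=0$. Integrate \eqref{eq:strong} with $q=b$ and a fixed $w'\in Z(b)$. The term containing $w'$ vanishes, so by \eqref{eq:avg}
\[
0\leq\int\langle w,\exp_p^{-1}b\rangle\,d\mu\leq-2\lambda\int d^2(p,b)\,d\mu.
\]
Thus $p=b$ almost everywhere, and $\mu$ is a probability measure on the compact convex set $Z(b)\subset T_bM$. Its mean $\bar w$ belongs to $Z(b)$, and \eqref{eq:avg} becomes
\begin{equation}\label{eq:onK}
\langle\bar w,\exp_b^{-1}q\rangle\geq0,\qquad q\in K.
\end{equation}

{\it Step 3: the ball can be removed.} By \eqref{eq:onK} and \eqref{eq:strong},
\[
0\leq\langle\bar w,\exp_b^{-1}o\rangle\leq\|w_o\|\,d(b,o)-2\lambda d^2(b,o),
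\]
so $d(b,o)<r$. For any $q\in\Omega$, the point $\exp_b(t\exp_b^{-1}q)$ therefore lies in $K$ when $t>0$ is small, and \eqref{eq:onK} gives $t\langle\bar w,\exp_b^{-1}q\rangle\geq0$. This is \eqref{eq:sub} with $v:=\bar w+2\lambda\exp_b^{-1}z\in X(b)$.
\end{proof}

The truncation in Step~3 is standard; see, e.g., \cite{LiYao2012}. We now use the lemma to recognize solutions, by the argument that proves the easy half of Minty's theorem \cite{Minty1962}.

\begin{lemma}\label{le:minty}
Assume {\bf A1} and {\bf A2}. If $\bar p\in\Omega$ and $\langle v,\exp_q^{-1}\bar p\rangle\leq0$ for all $q\in\Omega$ and $v\in X(q)$, then $\bar p\in S(X,\Omega)$.
\end{lemma}
\begin{proof}
Take $b$ and $v$ from Lemma~\ref{le:exist} with $z=\bar p$ and $\lambda=1/2$. Setting $q=\bar p$ in \eqref{eq:sub} gives $d^2(b,\bar p)\leq\langle v,\exp_b^{-1}\bar p\rangle\leq0$. Hence $b=\bar p$, and \eqref{eq:sub} says that $\bar p\in S(X,\Omega)$.
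\end{proof}

We can now prove the theorem of Batista, Bento and Ferreira.

\begin{theorem}\label{th:main}
Under {\bf A1}--{\bf A3}, the method \eqref{eq:method} is well defined, and every sequence $\{p^k\}$ that it generates converges to a point of $S(X,\Omega)$.
\end{theorem}
\begin{proof}
Given $p^k$, Lemma~\ref{le:exist} provides $b\in\Omega$ with $2\lambda_k\exp_b^{-1}p^k\in X(b)+N_\Omega(b)$. Since $X(b)\subset X^{\epsilon_k}(b)$, the point $b$ is an admissible choice of $p^{k+1}$. So the method is well defined.

Let $\{p^k\}$ be any sequence generated by \eqref{eq:method}; it lies in $\Omega$. Adding the inequalities in \eqref{eq:nc} and \eqref{eq:enl}, we obtain
\begin{equation}\label{eq:key}
2\lambda_k\langle\exp_{p^{k+1}}^{-1}p^k,\exp_{p^{k+1}}^{-1}q\rangle+\langle v,\exp_q^{-1}p^{k+1}\rangle\leq\epsilon_k,\qquad q\in\Omega,\quad v\in X(q).
\end{equation}
If $q\in S(X,\Omega)$, some $v\in X(q)$ makes the second term nonnegative, and then \eqref{eq:cos} yields
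\begin{equation}\label{eq:fejer}
d^2(p^{k+1},q)+d^2(p^{k+1},p^k)\leq d^2(p^k,q)+\epsilon_k/\hat\lambda,\qquad q\in S(X,\Omega).
\end{equation}
Such a point $q$ exists by {\bf A3}. Summing \eqref{eq:fejer} shows that $\{p^k\}$ is bounded and that $d(p^{k+1},p^k)\to0$.

Let $\bar p\in\Omega$ be an accumulation point of $\{p^k\}$, and fix $q\in\Omega$ and $v\in X(q)$. The first term of \eqref{eq:key} has absolute value at most $2\tilde\lambda\,d(p^{k+1},p^k)\,d(p^{k+1},q)$, which tends to zero. Passing to the limit in \eqref{eq:key} along a subsequence with $p^{k+1}\to\bar p$, we get $\langle v,\exp_q^{-1}\bar p\rangle\leq0$. By Lemma~\ref{le:minty}, $\bar p\in S(X,\Omega)$.

We may therefore sum \eqref{eq:fejer} with $q=\bar p$, which gives
\[
d^2(p^l,\bar p)\leq d^2(p^m,\bar p)+\frac1{\hat\lambda}\sum_{k\geq m}\epsilon_k,\qquad l\geq m.
\]
The right side is arbitrarily small for a suitable $m$. Hence $\{p^k\}$ converges to $\bar p$.
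\end{proof}

\begin{remark}
The maximality of $X+N_\Omega$, stated in \cite[Lemma~2.2]{BBF2015}, was not needed above. The argument given there uses $0\in N_\Omega(q)$ also for $q\notin\Omega$, so we note that the statement follows from Lemma~\ref{le:exist}. Suppose that $\langle u,\exp_p^{-1}q\rangle+\langle y,\exp_q^{-1}p\rangle\leq0$ for all $q\in\Omega$ and $y\in(X+N_\Omega)(q)$. With $z:=\exp_pu$, choose $b\in\Omega$ such that $\exp_b^{-1}z\in(X+N_\Omega)(b)$. Then \eqref{eq:cos2} forces $b=p$, and so $u\in(X+N_\Omega)(p)$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Inexact Proximal Point Method for Optimization}\label{sec:opt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\Omega\subset M$ be closed and convex, and let $f:M\to\mathbb{R}$ be convex along geodesics. Its {\it subdifferential} is
\[
\partial f(p):=\{u\in T_pM~:~f(q)\geq f(p)+\langle u,\exp_p^{-1}q\rangle\ \text{ for all }q\in M\}.
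\]
For such a function, $\partial f$ has nonempty values \cite{FO2002} and is maximal monotone \cite[Theorem~5.1]{LLM2009}. With these two facts, which are used only in this section, we recover \cite[Theorem~4.2]{BBF2015}.

\begin{theorem}
If $f$ attains its minimum over $\Omega$, then the method \eqref{eq:method} with $X=\partial f$ is well defined, and every sequence that it generates converges to a minimizer of $f$ over $\Omega$.
\end{theorem}
\begin{proof}
By the definition of $\partial f$, every point of $S(\partial f,\Omega)$ minimizes $f$ over $\Omega$. Conversely, a minimizer $\bar p$ satisfies $\langle v,\exp_q^{-1}\bar p\rangle\leq f(\bar p)-f(q)\leq0$ for all $q\in\Omega$ and $v\in\partial f(q)$, so $\bar p\in S(\partial f,\Omega)$ by Lemma~\ref{le:minty}. Now apply Theorem~\ref{th:main}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Final Remarks}\label{sec:fr}
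%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Beyond the elementary geometry listed in Section~\ref{sec:aux}, the proof of Theorem~\ref{th:main} quotes only the theorems of Hahn--Banach and Riesz. It needs no fixed point theorem or KKM lemma, no metric projection, no sum theorem and no calculus of enlargements. Linear tools suffice because the function $q\mapsto\langle u,\exp_b^{-1}q\rangle$, although not affine, has mean zero under every probability measure with center of mass $b$. This is the only property of affine functions that Steps~1 and~2 of Lemma~\ref{le:exist} require.

\end{document}
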